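# Dimension-free convergence of any-order fixed-point samplers on discrete spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A masked diffusion model can be trained from an energy function by refitting it on its own samples, with Gibbs conditionals as labels and importance weights raised to a power $\nu$. For random reveal orders on $D$ sites, global convergence of the population iteration was known only when $1-\nu<1/(2D)$. We prove that, for Markov random fields with bounded degree and bounded interactions, uniformly random orders admit a range of $\nu$ and a contraction rate that do not depend on $D$. This holds at every positive temperature. For the same targets and an arbitrary order law, we obtain a range of width $\Omega(D^{-1/2})$. For arbitrary positive targets, we widen the known range to $1-\nu\le 2/(D+1)$ and show that this is optimal up to a constant factor: for large $D$ and every $0<\nu\le 1-200/D$, global convergence fails for some target and order law.

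## 1 Introduction

Many problems in statistical physics and materials science require samples from a distribution

$$p(x)=\tilde p(x)/Z,\qquad x=(x^1,\dots,x^D)\in\mathcal A^D,$$

where $\mathcal A$ is a finite alphabet, $\tilde p$ can be evaluated, and $Z$ is unknown. A fixed-point neural sampler approaches this task by alternating two steps. It draws configurations from the current model, and it refits the model to labels computed from their energies.

He et al. (2026) introduced such a sampler, DIG-IN, which combines Gibbs labels with importance weights tempered by an exponent $\nu\in[0,1]$. Their main theorem concerns the population iteration. With one fixed reveal order, it gives global convergence for every $\nu$. With random orders, which their masked samplers use in practice, it requires

$$2D(1-\nu)<1. \tag{1}$$

On their largest lattice this means $\nu>0.9998$, so almost no tempering is covered. They describe (1) as conservative, and do not settle whether any restriction is needed.

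Here we show that the answer depends on the structure of the target. *i)* For lattice models and other targets with local interactions, the dependence on $D$ can be removed under uniform orders, even in critical and ordered phases. It can be reduced to $\sqrt D$ under any order law (Section 3.1). *ii)* Under the original hypotheses, the range (1) can be widened by a factor that tends to four. All of these guarantees allow damping, varying exponents and inexact fitting (Section 3.2). *iii)* Under the original hypotheses, the order $1/D$ cannot be improved, because the iteration can have a fixed point that misses almost all of the target mass (Section 3.3).

## 2 Background: Gibbs labels and tempered fixed-point training

We use the population model of He et al. (2026, Appendix B). Throughout, $D\ge2$, the target $p$ is strictly positive, and logarithms are natural. We write $[k]=\{1,\dots,k\}$, $x_R$ for the values on $R\subseteq[D]$, and $x^{-d}$ for the values away from site $d$.

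**Any-order generation.** A predictor $g$ is a table of positive distributions $g^d(\cdot\mid x_R)$ on $\mathcal A$, one for each $R$, $x_R$ and $d\notin R$. The sampler draws a permutation $\sigma$ from a fixed law $\rho$ and reveals the sites in that order. Given $\sigma$, its output has law

$$q_g(x\mid\sigma)=\prod_{k=1}^D g^{\sigma_k}(x^{\sigma_k}\mid x_{\sigma_{<k}}).$$

The target predictor $g_*$ consists of the conditionals of $p$, so $q_{g_*}(\cdot\mid\sigma)=p$ for every $\sigma$.

**The population update.** The Gibbs label of site $d$ is $h^d(c\mid x^{-d})=p(X^d=c\mid X^{-d}=x^{-d})$. Weighting samples by $(p/q_g)^\nu$ produces a law $r$. Minimizing the cross-entropy to the Gibbs labels under $r$ then gives the next predictor:

$$r(x)\propto p(x)^\nu\sum_\sigma\rho(\sigma)\,q_g(x\mid\sigma)^{1-\nu},\qquad
[\Phi_\nu(g)]^d(c\mid x_R)=\mathbb E_r\big[h^d(c\mid X^{-d})\mid X_R=x_R\big]. \tag{2}$$

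One has $\Phi_\nu(g_*)=g_*$ and $\Phi_1(g)=g_*$.

**Local interactions.** Fix an undirected graph on $[D]$ such that each $h^d$ depends only on the values at the neighbors $\mathcal N(d)$ of $d$. Let $\Delta\ge1$ bound its degrees, and let $\chi\le\min\{\Delta+1,D\}$ be its chromatic number. Put

$$\epsilon=\min_{d,c,x}h^d(c\mid x^{-d}),\qquad \Lambda=2+\log(1/\epsilon).$$

For Ising and Potts models on graphs of bounded degree, at any fixed inverse temperature $\beta$ and field, the numbers $\Delta,\chi,\Lambda$ are bounded independently of $D$. The same holds for finite-range cluster expansions with bounded coefficients.

The Dobrushin coefficient $C_{dj}$ is the largest total variation distance between two labels $h^d$ whose contexts differ only at site $j$. We set $C_{dd}=0$.

## 3 Convergence under random reveal orders

### 3.1 From log-ratio oscillation to relative entropy

Condition (1) comes from adding the worst-case log-ratio error over all $D$ reveals. We instead track the excess cross-entropy of the predictor on target samples,

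$$\mathcal K(g)=\sum_\sigma\rho(\sigma)\,\mathrm{KL}\big(p\,\|\,q_g(\cdot\mid\sigma)\big).$$

**Theorem 3.1 (Contraction of tempered fixed-point training).** *Let $\nu\in(0,1]$ and let $g$ be a positive predictor. Then*

$$\mathcal K(\Phi_\nu(g))\le(1-\nu)\,\Gamma\,\mathcal K(g)$$

*in each of the following cases.*

*(i) For every $p$ and every $\rho$,*

$$\Gamma=1+\frac{D-2}{1+\nu}.$$

*In particular, $(1-\nu)\Gamma<1$ whenever $1-\nu\le 2/(D+1)$.*

*(ii) For uniform $\rho$,*

$$\Gamma=\max\{2\Lambda,\,e\Delta\}+\frac{2\Lambda\chi\log\Delta}{\nu}.$$

*(iii) For every $\rho$, provided that all entries of $g$ are at least $\epsilon$,*

$$\Gamma=2\Lambda\Big(1+\frac{e\chi}{\nu}\big(1+(1-\nu)\Lambda D\big)\Big).$$

*In particular, $(1-\nu)\Gamma<1$ whenever $1-\nu\le 1/(10\Lambda\sqrt{\chi D})$.*

*(iv) For uniform $\rho$, if all row and column sums of $C$ are at most $\alpha<1$,*

$$\Gamma=e\Delta\alpha+\frac{\alpha^2\log\Delta}{\epsilon(1-\alpha)^2\nu}.$$

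Part (ii) is the main result. Its constant does not involve $D$, and it assumes neither decay of correlations nor fast mixing of Gibbs sampling.

As an example, take the $50\times50$ Ising targets of He et al., with $\beta\le0.65$ and field of magnitude at most $0.1$. Here $\Delta=4$, $\chi=2$ and $\Lambda\le7.34$, so (ii) gives a contraction for $1-\nu\le0.017$. This range is 85 times wider than (1), and it remains valid on every larger torus of even side.

The proviso in (iii) holds for the uniform predictor and for every output of $\Phi_\nu$. Hence (iii) also gives convergence from any positive start. Part (iv) covers strong tempering: for each fixed $\nu>0$, the iteration converges on bounded-degree lattice models above a temperature that does not depend on $D$.

The proof of (ii) treats early and late reveals differently. Early on, the label errors at all hidden sites share a single entropy budget, and a random next site receives only a small part of it. Near the end, most neighbors of the next site are already visible. Revealing the remaining ones changes the law of the revealed set by a bounded factor, so the error can be charged to the chain rule for $\mathrm{KL}(p\|r)$.

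### 3.2 From contraction to convergence

**Corollary 3.2 (Damping, varying exponents and inexact fitting).** *Suppose that $\gamma=(1-\nu)\Gamma<1$ in one of the cases of Theorem 3.1, with $g_0\ge\epsilon$ in case (iii). Let $\eta\in(0,1]$, let $\nu_k\in[\nu,1]$ be arbitrary, and set*

$$g_{k+1}=(1-\eta)g_k+\eta\,\Phi_{\nu_k}(g_k).$$

*Then $\mathcal K(g_k)\le(1-\eta+\eta\gamma)^k\mathcal K(g_0)$ and $g_k\to g_*$. If instead each fit exceeds the exact update by at most $\bar\delta$ in $\mathcal K$, and keeps $g_k\ge\epsilon$ in case (iii), then $\limsup_k\mathcal K(g_k)\le\bar\delta/(\eta(1-\gamma))$.*

*Proof.* Each $\Gamma$ is nonincreasing in $\nu$, the functional $\mathcal K$ is convex in $g$, and the update preserves $g\ge\epsilon$. Both bounds follow by iteration. If $\mathcal K(g_k)\to0$, then $q_{g_k}(\cdot\mid\sigma)\to p$ for each $\sigma$ in the support of $\rho$. The laws $r$ in (2) then tend to $p$, so $\Phi_{\nu_k}(g_k)\to g_*$ and $g_k\to g_*$. ∎

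The uniform predictor has $\mathcal K\le D\log|\mathcal A|$. With the other parameters fixed, case (ii) therefore reaches error $\theta$ in $O(\log(D/\theta))$ outer iterations. The corollary also covers any effective-sample-size rule whose exponent is clipped from below at $\nu$.

### 3.3 Beyond the range of convergence

**Theorem 3.3 (Failure of global convergence).** *Let $\nu\in(0,1)$.*

*(i) Suppose that $D\ge4\cdot10^4$ and $200/D\le1-\nu\le1/4$. There are a finite alphabet, a positive target $p$, an order law $\rho$ and a positive fixed point $g=\Phi_\nu(g)$ such that $\mathrm{TV}(p,q_g(\cdot\mid\sigma))\ge0.99$ for every $\sigma$ in the support of $\rho$.*

*(ii) Suppose that $(1-\nu)(\log D-2)\ge2$ and that $\rho$ is uniform. There are a positive target on $\{0,1\}^D$ and a positive predictor $g\ne g_*$ with $\Phi_\nu(\Phi_\nu(g))=g$.*

For $D\ge4\cdot10^4$ we have $\log D>10$, so the two parts together cover every $0<\nu\le1-200/D$. The largest range of $1-\nu$ that works for all targets and order laws thus has width between $2/(D+1)$ and $200/D$.

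The fixed point in (i) persists under any damping. Part (ii) shows that uniform orders alone cannot give a dimension-free range, so Theorem 3.1(ii) needs some dependence on the target.

## 4 Related work

**Fixed-point neural samplers.** The closest result is the convergence theorem of He et al. (2026), from which we take the update (2). They also discuss damping and analyze inexact fitting under (1). We know of no other global guarantee, and no counterexample, for this iteration with random orders. In continuous space, Blessing et al. (2026) introduce a damped fixed-point sampler and leave its convergence open. Han (2026) studies a different population loop, in which a masked model is refitted to its own parallel-decoded outputs without an energy.

**Tempered importance sampling.** The map $q\mapsto p^\nu q^{1-\nu}$, after normalization, contracts $\mathrm{KL}(p\|q)$ by the factor $1-\nu$ (Korba and Portier, 2022). The first half of our Lemma A.1 is their argument applied to a mixture over orders. Guo et al. (2026) use proximal updates to train diffusion samplers, and Cherradi et al. (2026) combine tempering with Markov moves while retaining contraction. These results do not cover (2). There, each conditional comes from a different Gibbs update of $r$, and the conditionals need not belong to one joint law.

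**Techniques.** Splitting a dependent sum into color classes is familiar from concentration inequalities (Janson, 2004). The comparison of relative entropy with Hellinger distance is classical (Birgé and Massart, 1998). Part (iv) of Theorem 3.1 follows the sequential method of Marton (1996), combined with Dobrushin comparison as in Kontorovich and Raginsky (2016). The encoding in Lemma B.1 adapts the linear secret-sharing scheme for graph connectivity, due to Benaloh and Rudich; see Karchmer and Wigderson (1993) for the general framework.

## 5 Conclusion

Under random reveal orders, the amount of tempering that Gibbs-label training tolerates is $\Theta(1/D)$ in the worst case. For targets with bounded local interactions and uniform orders, it is bounded below by a constant at every positive temperature.

**Limitations and future work.** Like the theorem they extend, our results concern population updates and do not bound the number of samples needed per iteration. At low temperature the constant in Theorem 3.1(ii) still keeps $\nu$ close to one, and an unclipped effective-sample-size rule may leave the proved range. We do not know whether the order $D^{-1/2}$ in Theorem 3.1(iii) is optimal.

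The construction in Theorem 3.3(i) uses a large alphabet and a nonuniform order law. For uniform orders and unrestricted targets, our bounds place the width of the range only between orders $1/D$ and $1/\log D$.

## Appendix A: Contraction of the population iteration

The case $\nu=1$ is immediate. Fix $\nu\in(0,1)$ and $g$, and write $s=1-\nu$ and $g^+=\Phi_\nu(g)$.

The symbol $\mathbb E$ denotes expectation under $p$, and $E_R$ denotes conditional expectation under $p$ given $X_R$. We write $p_{d|R}$ and $r_{d|R}$ for the conditional laws of $X^d$ given $X_R$, and $g^+_{d|R}$ for the corresponding entry of $g^+$. Define

$$f=\sum_\sigma\rho(\sigma)\Big(\frac{q_g(\cdot\mid\sigma)}{p}\Big)^s,\qquad L=-\mathbb E\log f,\qquad Y=s(f^{1/s}-1)-\log f.$$

Then $r=pf/\mathbb Ef$. Finally, let $H_R=\mathrm{KL}\big(r(\cdot\mid X_R)\,\|\,p(\cdot\mid X_R)\big)$, which is a function of $X_R$.

### A.1 Tempering controls relative entropy in both directions

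**Lemma A.1.** *We have $\mathbb Ef^{1/s}\le1$, $\mathbb Ef\le1$, and*

$$\mathrm{KL}(p\|r)\le L\le s\,\mathcal K(g).$$

*Moreover, $Y\ge0$, $\mathbb EY\le L$, and $H_R\le\nu^{-1}E_RY$ for every $R$.*

*Proof.* Jensen's inequality gives $f^{1/s}\le\sum_\sigma\rho(\sigma)q_g(\cdot\mid\sigma)/p$. Hence $\mathbb Ef^{1/s}\le1$, which implies $\mathbb Ef\le1$ and $\mathbb EY\le L$. Next, $\mathrm{KL}(p\|r)=L+\log\mathbb Ef\le L$, and concavity of the logarithm gives $L\le s\mathcal K(g)$. The inequality $\log t\le t-1$ at $t=f^{1/s}$ gives $Y\ge0$.

For the last claim, apply Jensen's inequality under $r(\cdot\mid X_R)$ and use $1+\nu/s=1/s$:

$$H_R=\mathbb E_r\Big[\log\frac f{E_Rf}\,\Big|\,X_R\Big]
\le\frac s\nu\log\mathbb E_r\Big[\Big(\frac f{E_Rf}\Big)^{\nu/s}\,\Big|\,X_R\Big]
=\frac{s\log E_R[f^{1/s}]-\log E_Rf}{\nu}.$$

The numerator is at most $s(E_R[f^{1/s}]-1)-E_R\log f=E_RY$. ∎

It therefore suffices to prove $\mathcal K(g^+)\le\Gamma L$ in each case of Theorem 3.1.

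### A.2 Arbitrary targets: proof of Theorem 3.1(i)

Let $P_d=E_{[D]\setminus\{d\}}$, so that $h^d(c\mid X^{-d})=P_d\mathbf 1_{\{X^d=c\}}$. For $d\notin R$, conditioning first on $X^{-d}$ shows that

$$E_R\big[f\,P_d\mathbf 1_{\{X^d=c\}}\big]=E_R\big[\mathbf 1_{\{X^d=c\}}P_df\big].$$

Dividing by $E_Rf$ gives

$$\frac{g^+_{d|R}(X^d)}{p_{d|R}(X^d)}=\frac{E_{R\cup\{d\}}P_df}{E_Rf}. \tag{3}$$

Fix an order $\sigma$ and relabel the sites so that it is $1,\dots,D$. Put

$$a_k=-\mathbb E\log E_{[k]}f,\qquad b_k=-\mathbb E\log E_{[k]}P_kf.$$

Then $a_0\ge0$ and $b_D=a_{D-1}$, and Jensen's inequality gives $b_k\le L$. By (3),

$$\mathrm{KL}\big(p\|q_{g^+}(\cdot\mid\sigma)\big)=\sum_{k=1}^D(b_k-a_{k-1})\le L+\sum_{k=1}^{D-2}(b_k-a_k). \tag{4}$$

The function $(x,y)\mapsto x^{1+\nu}y^{-\nu}$ is jointly convex. Conditional Jensen, followed by Hölder's inequality with exponents $1/s$ and $1/\nu$, yields

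$$\mathbb E\frac{(E_{[k]}f)^{1+\nu}}{(E_{[k]}P_kf)^\nu}
\le\mathbb E\Big[f\Big(\frac f{P_kf}\Big)^\nu\Big]
\le(\mathbb Ef^{1/s})^s\Big(\mathbb E\frac f{P_kf}\Big)^\nu\le1,$$

because $\mathbb E[f/P_kf]=1$. Taking logarithms and using Jensen's inequality again gives $\nu b_k\le(1+\nu)a_k$. Thus

$$b_k-a_k\le \frac{b_k}{1+\nu}\le \frac{L}{1+\nu}.$$

Substitute this into (4) and average over $\sigma$. Finally, $s\Gamma<1$ is equivalent to $s(D+1)<2+s^2$, which holds for $0<s\le2/(D+1)$. ∎

### A.3 Label errors share one entropy budget

For $d\notin R$, define

$$\kappa(R,d)=\mathbb E\,\mathrm{KL}(p_{d|R}\|g^+_{d|R}),\qquad
m(R,d)=\mathbb E\,\mathrm{KL}(p_{d|R}\|r_{d|R}),\qquad
\zeta_{R,d}=\mathrm{KL}(r_{d|R}\|g^+_{d|R}).$$

The first two are numbers, and the third is a function of $X_R$. For every order $\sigma$, the chain rule gives

$$\sum_k\kappa(\sigma_{<k},\sigma_k)=\mathrm{KL}\big(p\|q_{g^+}(\cdot\mid\sigma)\big),\qquad
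\sum_km(\sigma_{<k},\sigma_k)=\mathrm{KL}(p\|r)\le L. \tag{5}$$

**Lemma A.2.** *For $d\notin R$, we have $\kappa(R,d)\le2\Lambda\big(m(R,d)+\mathbb E\zeta_{R,d}\big)$.*

*Proof.* For $t>0$,

$$(1-t)^2\le t^2-1-2\log t\le\big(2+\max\{0,-2\log t\}\big)(1-t)^2. \tag{6}$$

The left inequality is $\log t\le t-1$. For $t\ge1$, the right one is $\log t\ge(t-1)-(t-1)^2/2$. For $t<1$, it is equivalent to $-2t(2-t)\log t\le(1-t)(3-t)$. This follows from $-2t\log t\le1-t^2$ and $(1+t)(2-t)\le3-t$.

For positive laws $\pi,\mu$ on $\mathcal A$, let $\mathsf h^2(\pi,\mu)=\sum_c(\sqrt{\pi(c)}-\sqrt{\mu(c)})^2$. Take $t=\sqrt{\mu(c)/\pi(c)}$ in (6) and average under $\pi$. This gives $\mathsf h^2(\pi,\mu)\le\mathrm{KL}(\pi\|\mu)$ always, and $\mathrm{KL}(\pi\|\mu)\le\Lambda\mathsf h^2(\pi,\mu)$ when $\mu\ge\epsilon$.

Since $g^+\ge\epsilon$ and $\mathsf h$ is a metric,

$$\mathrm{KL}(p_{d|R}\|g^+_{d|R})\le2\Lambda\big(\mathsf h^2(p_{d|R},r_{d|R})+\mathsf h^2(r_{d|R},g^+_{d|R})\big).$$

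Bound each term on the right by the corresponding relative entropy and take expectations. ∎

**Lemma A.3 (Shared entropy budget).** *Let $d_1,\dots,d_n$ enumerate the sites outside $R$, and let $R\subseteq S_i\subseteq R\cup\{d_1,\dots,d_{i-1}\}$. Then, for every value of $X_R$,*

$$\sum_{i=1}^n\mathbb E_r[\zeta_{S_i,d_i}\mid X_R]\le\chi H_R.$$

*Proof.* Partition the sites outside $R$ into at most $\chi$ independent sets, and let $I$ be one of them. For $d_i\in I$, put

$$T_i=[D]\setminus\{d_j\in I:j\ge i\}.$$

This set contains $S_i$ and $\mathcal N(d_i)$ but not $d_i$, so $p_{d_i|T_i}=h^{d_i}$. Consequently, $r_{d_i|S_i}$ and $g^+_{d_i|S_i}$ are the averages of $r_{d_i|T_i}$ and $p_{d_i|T_i}$ under the same law $r(\cdot\mid X_{S_i})$. Joint convexity of relative entropy gives

$$\zeta_{S_i,d_i}\le\mathbb E_r\big[\mathrm{KL}(r_{d_i|T_i}\|p_{d_i|T_i})\mid X_{S_i}\big].$$

Average under $r(\cdot\mid X_R)$ and sum over $d_i\in I$. The resulting terms on the right occur in the chain-rule expansion of $H_R$ that reveals $I$ last. All other terms of that expansion are nonnegative, so the sum is at most $H_R$. Now sum over the independent sets. ∎

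### A.4 Uniform orders: proof of Theorem 3.1(ii)

Generate a uniform order by giving the sites independent uniform reveal times in $[0,1]$. Let $R_t$ be the set revealed by time $t$. For a function $F(R,d)$, write

$$\bar F(t)=\frac1{1-t}\,\mathbb E_{R_t}\sum_{d\notin R_t}F(R_t,d).$$

Given that $d$ is revealed at time $t$, the set revealed earlier has the law of $R_t$ conditioned on $d\notin R_t$. Hence (5) gives

$$\mathcal K(g^+)=\int_0^1\bar\kappa(t)\,dt,\qquad\int_0^1\bar m(t)\,dt\le L.$$

We split the first integral at $t_0=1-1/\Delta$.

**Early reveals.** Lemma A.3 with every $S_i=R$ gives $\sum_{d\notin R}\zeta_{R,d}\le\chi H_R$ pointwise. We may therefore average this inequality under $p$. Lemma A.1 gives $\mathbb EH_R\le L/\nu$, and Lemma A.2 then yields

$$\bar\kappa(t)\le2\Lambda\,\bar m(t)+\frac{2\Lambda\chi L}{\nu(1-t)}. \tag{7}$$

**Late reveals.** Given $X_R$, the laws $p_{d|R}$ and $g^+_{d|R}$ arise by passing $X_{\mathcal N(d)\setminus R}$ through the same channel $h^d$. Its input is drawn from $p(\cdot\mid X_R)$ in the first case and from $r(\cdot\mid X_R)$ in the second. Put $A_{d,j}=\{i\in\mathcal N(d):i<j\}$. Data processing and the chain rule give

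$$\kappa(R,d)\le\sum_{j\in\mathcal N(d)\setminus R}m(R\cup A_{d,j},\,j). \tag{8}$$

For any sets $A\subseteq S$,

$$\mathbb P(R_t\cup A=S)=t^{-|A|}\,\mathbb P(R_t=S).$$

Since $|A_{d,j}|\le\Delta-1$, $j\notin A_{d,j}$ and $m\ge0$, it follows that

$$\mathbb E_{R_t}\big[\mathbf 1_{\{j\notin R_t\}}m(R_t\cup A_{d,j},j)\big]
\le t^{-(\Delta-1)}\,\mathbb E_{R_t}\big[\mathbf 1_{\{j\notin R_t\}}m(R_t,j)\big].$$

Each $j$ is a neighbor of at most $\Delta$ sites, and $t^{-(\Delta-1)}\le e$ for $t>t_0$. Summing (8) over $d$ therefore gives

$$\bar\kappa(t)\le e\Delta\,\bar m(t)\qquad(t>t_0). \tag{9}$$

Integrate (7) over $[0,t_0]$ and (9) over $[t_0,1]$. Since $\int_0^{t_0}dt/(1-t)=\log\Delta$, we obtain

$$\mathcal K(g^+)\le\Big(\max\{2\Lambda,e\Delta\}+\frac{2\Lambda\chi\log\Delta}\nu\Big)L.\qquad∎$$

### A.5 Arbitrary orders: proof of Theorem 3.1(iii)

Fix an order and relabel it as $1,\dots,D$. Put $\zeta_k=\zeta_{[k],k+1}$ and $M_k=E_{[k]}f$. By Lemma A.2 and (5), it suffices to bound $\sum_{k=0}^{D-1}\mathbb E\zeta_k$. Lemma A.3 controls this sum under $r$, and we pass to $p$ on intervals where $M_k$ does not fall too far.

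Set $\tau_0=0$. Let $\tau_{j+1}$ be the first $k>\tau_j$ with $M_k<M_{\tau_j}/e$, or $D$ if there is none. These are stopping times. On the event $\{\tau_j=i\}$, with $i<D$,

$$E_{[i]}\sum_{k=i}^{\tau_{j+1}-1}\zeta_k
\le e\sum_{k=i}^{D-1}\frac{E_{[i]}[M_k\zeta_k]}{M_i}
=e\sum_{k=i}^{D-1}\mathbb E_r[\zeta_k\mid X_{[i]}]
\le e\chi H_{[i]}\le\frac{e\chi}\nu E_{[i]}Y.$$

The last two steps use Lemmas A.3 and A.1. Taking expectations and summing over $i$ and $j$ gives

$$\sum_{k=0}^{D-1}\mathbb E\zeta_k\le\frac{e\chi}\nu\,\mathbb E\big[Y\cdot\#\{j\ge0:\tau_j<D\}\big].$$

The assumption $g\ge\epsilon$ implies $f\ge\epsilon^{sD}$. If $\tau_j<D$, then

$$\epsilon^{sD}\le M_{\tau_j}\le e^{-j}M_0\le e^{-j}.$$

So there are at most $1+s\Lambda D$ such indices $j$. Since $Y\ge0$ and $\mathbb EY\le L$, we obtain the stated $\Gamma$.

If $s\le1/(10\Lambda\sqrt{\chi D})$, then $\nu\ge0.95$. Using $\chi\le D$,

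$$s\Gamma=2s\Lambda+\frac{2e}\nu\big(s\Lambda\chi+s^2\Lambda^2\chi D\big)\le0.2+\frac{2e}{0.95}\cdot0.11<0.83.\qquad∎$$

### A.6 Weak interactions: proof of Theorem 3.1(iv)

Let $G=\sum_{k\ge0}C^k$, and let $\mathrm{osc}_j\phi$ be the largest change in a function $\phi$ caused by changing site $j$. We use two published facts.

1. If any two rows of a stochastic matrix are within total variation distance $\alpha$, then the matrix contracts relative entropy by a factor of at most $\alpha$ (Cohen et al., 1993).
2. Let $\mu,\mu'$ be positive laws on a finite product space. Suppose that the Dobrushin matrix of $\mu$ is entrywise at most $C$, whose row sums are below one. Suppose also that the full conditionals of $\mu$ and $\mu'$ at site $k$ always differ by at most $b_k$ in total variation. Then $|\mathbb E_\mu\phi-\mathbb E_{\mu'}\phi|\le\sum_{j,k}\mathrm{osc}_j(\phi)\,G_{jk}b_k$ (Georgii, 2011, Theorem 8.20).

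Any two labels $h^d$ are within distance $\sum_jC_{dj}\le\alpha$. By the first fact, the right sides of (8) and (9) may be multiplied by $\alpha$. It remains to improve (7).

Fix $X_R$ and reveal the other sites in increasing order. Let $S_i$ be the set known just before a site $i\notin R$, and put

$$v_i=\mathbb E_r\big[\mathrm{TV}(r_{i|S_i},p_{i|S_i})\mid X_R\big].$$

Set $v_i=0$ for $i\in R$. Pinsker's inequality and the chain rule give $\|v\|_2^2\le H_R/2$.

Apply the second fact to the two laws $p(\cdot\mid X_{S_i},X^i=c)$ and $p(\cdot\mid X_{S_i},X^i=c')$ of the remaining sites. Their Dobrushin matrices are dominated by a principal submatrix of $C$, and we may take $b_k=C_{ki}$. Thus changing $X^i$ changes $E_{S_i\cup\{i\}}\phi$ by at most

$$\mathrm{osc}_i(\phi)+\sum_j\mathrm{osc}_j(\phi)(GC)_{ji}=\sum_j\mathrm{osc}_j(\phi)G_{ji}.$$

Averaging the identity $\phi-E_R\phi=\sum_{i\notin R}(E_{S_i\cup\{i\}}\phi-E_{S_i}\phi)$ under $r(\cdot\mid X_R)$ now gives

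$$\big|\mathbb E_r[\phi\mid X_R]-E_R\phi\big|\le\sum_j\mathrm{osc}_j(\phi)(Gv)_j.$$

Taking $\phi=h^d(A\mid X^{-d})$ for $A\subseteq\mathcal A$ shows that $\mathrm{TV}(p_{d|R},g^+_{d|R})\le(CGv)_d$.

The bounds on row and column sums imply $\|CG\|_{2\to2}\le\alpha/(1-\alpha)$. Also, for $\mu\ge\epsilon$,

$$\mathrm{KL}(\pi\|\mu)\le\sum_c\frac{(\pi(c)-\mu(c))^2}{\mu(c)}\le\frac2\epsilon\mathrm{TV}(\pi,\mu)^2.$$

Hence

$$\sum_{d\notin R}\kappa(R,d)\le\frac{\alpha^2\,\mathbb EH_R}{\epsilon(1-\alpha)^2}\le\frac{\alpha^2L}{\epsilon(1-\alpha)^2\nu}.$$

Use this in place of (7) and integrate as in Section A.4. ∎

## Appendix B: Spurious fixed points and cycles

We first construct the examples with hard constraints and then make the targets strictly positive. As before, $s=1-\nu\in(0,1)$.

### B.1 From linked sets to product spaces

Let $\Omega$ be a finite set with positive weights $w$. A *link* joins two distinct points of $\Omega$ and carries a nonempty set of sites. When $B$ is the set of hidden sites, a link is *open* if the set it carries lies in $B$. Let $\mathcal C_B(\omega)$ be the connected component of $\omega$ under the open links. We assume that $\mathcal C_{[D]}(\omega)=\Omega$.

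For a positive function $u$ on $\Omega$, write $u(\mathcal C)$ for its sum over a set $\mathcal C$. Define its Gibbs update at site $d$ by

$$u_d(\omega)=w(\omega)\,\frac{u(\mathcal C_{\{d\}}(\omega))}{w(\mathcal C_{\{d\}}(\omega))}.$$

For an order $\sigma$ and a point $\omega$, put $\mathcal C_k=\mathcal C_{\sigma_{>k}}(\omega)$, so that $\mathcal C_0=\Omega$ and $\mathcal C_D=\{\omega\}$. Define

$$Q_\sigma(\omega)=\prod_{k=1}^D\frac{u_{\sigma_k}(\mathcal C_k)}{u(\mathcal C_{k-1})},\qquad
F(u)=w^\nu\sum_\sigma\rho(\sigma)Q_\sigma^s. \tag{10}$$

The set $\mathcal C_{k-1}$ is a union of components for $B=\{\sigma_k\}$, so $u_{\sigma_k}(\mathcal C_{k-1})=u(\mathcal C_{k-1})$. Therefore $Q_\sigma$ is a probability distribution. Each factor in (10) is at most one, and it equals one when $\mathcal C_k=\mathcal C_{k-1}$.

A *realization* consists of a nonempty set $\mathcal X_0\subseteq\mathcal A^D$, a map $\Psi:\mathcal X_0\to\Omega$ and positive integers $N_B$ with the following property. For all $x\in\mathcal X_0$ and $B\subseteq[D]$, the points of $\mathcal X_0$ that agree with $x$ outside $B$ are mapped $N_B$-to-one onto $\mathcal C_B(\Psi x)$. We write $N=N_{[D]}$ and note that $N_\emptyset=1$.

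**Lemma B.1.** *Every such linked set has a realization in which $\mathcal A$ is a finite abelian group and the fibers of $\Psi$ are cosets of one subgroup $W_0\subseteq\mathcal A^D$.*

*Proof.* Let $\mathcal L$ be the set of links and take $\mathcal A=\mathbb F_2^{\mathcal L}$, so each site stores one bit per link. Let $W\subseteq\mathcal A^D$ be the subspace in which, for each link $\ell$, all sites carried by $\ell$ store the same $\ell$-bit. Call this bit $x_\ell$. With $\omega_\ell,\omega'_\ell$ the endpoints of $\ell$, define

$$\partial:W\to\mathbb F_2^\Omega,\qquad\partial x=\sum_\ell x_\ell(\mathbf e_{\omega_\ell}+\mathbf e_{\omega'_\ell}).$$

Fix $o\in\Omega$. Let $\mathcal X_0$ consist of the $x\in W$ for which $\mathbf e_o+\partial x$ is a basis vector $\mathbf e_\omega$, and set $\Psi x=\omega$. The fibers are cosets of $W_0=\ker\partial$.

Let $W^B$ be the subspace of $W$ supported on $B$. On $W^B$, the bit $x_\ell$ is free if $\ell$ is open and is zero otherwise. Hence $\mathbf e_\omega+\mathbf e_{\omega'}\in\partial W^B$ exactly when $\omega'\in\mathcal C_B(\omega)$. The required property follows with $N_B=|W_0\cap W^B|$. ∎

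Given a realization and $\delta>0$, let $\tilde p_\delta$ equal $w\circ\Psi$ on $\mathcal X_0$ and $\delta$ elsewhere. This defines a positive target. Let $\epsilon_\delta$ be its smallest Gibbs probability.

For a positive function $v$ on $\mathcal A^D$, let $g[v]$ be the predictor obtained from the second formula in (2) with $r\propto v$. Define the continuous map

$$F_\delta(v)=\tilde p_\delta^{\,\nu}\sum_\sigma\rho(\sigma)\big(Nq_{g[v]}(\cdot\mid\sigma)\big)^s.$$

Since $\epsilon_\delta^D\le q_{g[v]}\le1$, we have

$$\Phi_\nu(g[v])=g[F_\delta(v)],\qquad
\delta^\nu\epsilon_\delta^D\le F_\delta(v)\le N\delta^\nu\quad\text{outside }\mathcal X_0. \tag{11}$$

For a compact set $\mathcal U$ of positive functions on $\Omega$, let $\mathcal V_\delta(\mathcal U)$ consist of the functions $v$ that equal $u\circ\Psi$ on $\mathcal X_0$ for some $u\in\mathcal U$, and that take values in $[\delta^\nu\epsilon_\delta^D,\delta^{\nu/2}]$ elsewhere.

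**Lemma B.2.** *As $\delta\to0$, uniformly over $v\in\mathcal V_\delta(\mathcal U)$ and $x\in\mathcal X_0$,*

$$Nq_{g[v]}(x\mid\sigma)-Q_\sigma(\Psi x)\to0,\qquad F_\delta(v)(x)-F(u)(\Psi x)\to0.$$

*Proof.* Let $\lambda_d(y)$ be the set of configurations that agree with $y$ away from $d$. By (3),

$$g[v]^d(x^d\mid x_R)=
\frac{\sum_{y:\,y_{R\cup\{d\}}=x_{R\cup\{d\}}}\tilde p_\delta(y)\,v(\lambda_d(y))/\tilde p_\delta(\lambda_d(y))}{\sum_{y:\,y_R=x_R}v(y)}.$$

For $y\in\mathcal X_0$, the summand in the numerator is $u_d(\Psi y)+o(1)$. For $y\notin\mathcal X_0$ it is $o(1)$. Indeed, if $\lambda_d(y)$ meets $\mathcal X_0$, then $\tilde p_\delta(y)/\tilde p_\delta(\lambda_d(y))\to0$, and otherwise $v(\lambda_d(y))\to0$.

The denominator is bounded away from zero. With $B=[D]\setminus R$, the ratio is therefore

$$\frac{N_{B\setminus\{d\}}}{N_B}\cdot\frac{u_d(\mathcal C_{B\setminus\{d\}}(\Psi x))}{u(\mathcal C_B(\Psi x))}+o(1),$$

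uniformly in $v$. Multiply along $\sigma$. The first factors telescope to $1/N$. ∎

### B.2 A fixed point far from the target: proof of Theorem 3.3(i)

The construction uses stars with light hubs and heavy leaves. When the training law favors a hub, its Gibbs labels push the sampler out of the hub's component at many successive reveals. This suppresses everything attached to the hub. We attach leaves of other stars, and use a second family of orders to restore the mass of the hub itself.

**Sites and orders.** Let $n=\lfloor D/6\rfloor$. Then $n\ge75^2$ and $sn\ge32$. Choose disjoint blocks $A_1,A_1',A_2,A_2'$ of $n$ sites each, and one further site $\star$.

At least $2n-1$ sites remain. Choose $2n^6$ distinct seven-element subsets of them, which is possible because $\binom{2n-1}7\ge2n^6$. Divide these subsets equally into families $\mathcal J_1$ and $\mathcal J_2$.

For $J\in\mathcal J_i$, fix an order $\sigma_J$ that ends with $\star$, then $A_i$, then $A_i'$, and then $J$. All other sites come before $\star$. Let $\rho$ be uniform on these $2n^6$ orders.

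**Points.** Each side $i\in\{1,2\}$ has the following stars.

- One *large star*, with a hub $y_i$ of weight $1$ and leaves $z_a$ of weight $n$, for $a\in A_i$.
- For each $J\in\mathcal J_i$ and $a\in A_i$, a *small star*, with a hub $y_{J,a}$ of weight $n^{-12}$ and leaves $z_{J,a,b}$ of weight $n^{-11}$, for $b\in A_i'$.

**Links.** There are three kinds.

- *Arms* join $y_i$ to $z_a$ carrying $\{a\}$, and join $y_{J,a}$ to $z_{J,a,b}$ carrying $\{b\}$.
- For each $J$, *gate links* carrying $J\cup\{\star\}$ join every pair of points.
- For each $J\in\mathcal J_i$, *key links* carrying $J$ join $z_a$ to $y_{J,a}$ for all $a\in A_i$. They also join $y_i$ to every leaf except the leaves $z_a$ and $z_{J,a,b}$ with $a\in A_i$ and $b\in A_i'$.

In the order $\sigma_J$ with $J\in\mathcal J_i$, the set $\Omega$ stays connected until $\star$ is revealed. Just after that reveal, the open links are exactly the arms of side $i$ and the key links carrying $J$.

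**An invariant box.** Let $\mathcal U$ consist of the functions $u$ with

$$\tfrac1{25}\le u(y_i)\le\tfrac32,\qquad
\tfrac1{25}n^{-12}\le u(y_{J,a})\le2n^{-9},\qquad
c\le u(z)\le n^{-14}\ \text{ for every leaf }z,$$

where $c\in(0,n^{-14})$ is chosen below. There are $2n^7$ small hubs and at most $4n^8$ leaves. Together they have $u$-mass at most $1/n$, so $u(\Omega)\le4$. We show that $F$ maps $\mathcal U$ into its interior.

*Hubs.* Since $Q_\sigma\le1$ and $\nu\ge3/4$, we have $F(u)(y_i)\le1$ and $F(u)(y_{J,a})\le n^{-9}$.

In every order of the opposite side, a hub $y$ becomes isolated when $\star$ is revealed. No link carries $\{\star\}$ alone, so $u_\star=u$. In these orders, $Q_\sigma(y)=u(y)/u(\Omega)\ge w(y)/100$. They have total probability $1/2$, and $s\le1/4$, so

$$F(u)(y)\ge\tfrac12\,100^{-s}w(y)>w(y)/25.$$

*Upper bounds for leaves.* Fix $J\in\mathcal J_i$ and consider the reveal of $a\in A_i$ in the order $\sigma_J$. Beforehand, the component of $y_i$ has $u$-mass at least $1/25$. Afterwards, it contains neither $z_a$ nor the other large hub. On this new component, $u_a=u$ except at $y_i$, where

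$$u_a(y_i)=\frac{u(y_i)+u(z_a)}{n+1}\le\frac2n.$$

The corresponding factor in (10) is thus at most $25(2/n+1/n)=75/n$. Every leaf joined to $y_i$ by a key link carrying $J$ receives all $n$ of these factors.

Next, fix $a\in A_i$ and consider the reveal of $b\in A_i'$. Afterwards, the component of $z_a$ consists of $z_a$, the hub $y_{J,a}$, and at most $n-1$ leaves of that hub. Its $u_b$-mass is at most $u(y_{J,a})/n+2n^{-13}$. Beforehand, the component has $u$-mass at least $u(y_{J,a})\ge n^{-12}/25$. So each of these $n$ factors is at most $51/n$.

It follows that every leaf $z$ other than the leaves $z_{J,a,b}$ satisfies

$$Q_{\sigma_J}(z)\le(75/n)^n\le n^{-n/2},\qquad Q_{\sigma_J}(z)^s\le n^{-16}. \tag{12}$$

A large leaf obeys (12) in every order, and a small leaf obeys it in all but one. Hence

$$F(u)(z_a)\le n\cdot n^{-16}<n^{-14},\qquad
F(u)(z_{J,a,b})\le n^{-8}\Big(\frac1{2n^6}+n^{-16}\Big)<n^{-14}.$$

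*Lower bounds for leaves.* Each component $\mathcal C_{\{d\}}(\omega)$ is a single point or a hub–leaf pair, so $u_d\ge u/(n+1)$. Telescoping (10) gives $Q_\sigma(z)\ge(n+1)^{-D}c/4$. Thus $F(u)(z)\ge c_1c^{1/4}$, where $c_1>0$ does not depend on $c$. Choose $c$ so small that $c_1c^{1/4}>c$.

**Passing to a positive target.** Use the realization of Lemma B.1. A translation by an element of $W_0$ permutes the symbols at each site and preserves $\tilde p_\delta$. It therefore commutes with $F_\delta$.

The $W_0$-invariant members of $\mathcal V_\delta(\mathcal U)$ form a nonempty compact convex set. Their images under $F_\delta$ are invariant, and hence constant on the fibers of $\Psi$. Since $F(\mathcal U)$ is a compact subset of the interior of $\mathcal U$, Lemma B.2 and (11) show that $F_\delta$ maps this set into itself for small $\delta$. Brouwer's theorem gives a fixed point $v$, and $g=g[v]$ is a fixed point of $\Phi_\nu$ by (11).

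The large leaves have total weight $2n^2$, while all other points have total weight at most $3$. By (12), their $Q_\sigma$-mass is at most $2n^{1-n/2}$ for each $\sigma$ in the support of $\rho$. For small $\delta$, their preimage under $\Psi$ therefore has probability above $0.995$ under $p$. By Lemma B.2, it has probability below $0.005$ under $q_g(\cdot\mid\sigma)$. ∎

### B.3 Uniform orders: proof of Theorem 3.3(ii)

Let $\Omega=\{0,\mathbf e_1,\dots,\mathbf e_D\}\subseteq\{0,1\}^D$ with $w\equiv1$. Join $0$ to $\mathbf e_d$ by a link carrying $\{d\}$. The identity map on $\mathcal X_0=\Omega$ is a realization with every $N_B=1$.

**A one-dimensional map.** Take $u(0)=1$ and $u(\mathbf e_d)=t>0$ for all $d$. Since $\rho$ is uniform, $T(t)=F(u)(\mathbf e_d)/F(u)(0)$ does not depend on $d$.

When $j$ sites are hidden, the component of $0$ has $u$-mass $1+jt$. The leaf separated by the next reveal has updated mass $(1+t)/2$. Thus, for every order,

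$$Q_\sigma(0)=\prod_{j=1}^D\Big(1-\frac{1+t}{2(1+jt)}\Big).$$

Every factor is at least $1/2$, so $T\le2^D$. At $t=1$, each $Q_\sigma$ is uniform on $\Omega$, so $T(1)=1$. Differentiating at $t=1$ gives

$$a:=\frac{d}{dt}\log Q_\sigma(0)\Big|_{t=1}
=\sum_{j=1}^D\frac{j-1}{2j(j+1)}
=\frac12\sum_{j=1}^D\frac1j-\frac D{D+1}>\frac{\log D-2}2.$$

Because $Q_\sigma$ sums to one, the logarithmic derivatives of $Q_\sigma(\mathbf e_d)$ have average $-a/D$ over $d$. Therefore

$$T'(1)=-s\,a\,(1+1/D)<-1.$$

It follows that $(T\circ T)'(1)>1$. Choose $t_1\in(1,2)$ with $T(T(t_1))>t_1$. Put $t_2=2^{D+1}$, so that $T(T(t_2))<t_2$.

**Passing to a positive target.** Let $\mathcal U$ consist of the functions $u$ above with $t\in[t_1,t_2]$. Let $\mathcal S$ be the compact convex set of members of $\mathcal V_\delta(\mathcal U)$ that are invariant under permutations of the sites. Put $\hat F_\delta(v)=F_\delta(v)/F_\delta(v)(0)$. This map preserves permutation invariance.

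The denominator $F_\delta(v)(0)$ is at most one, and Lemma B.2 bounds it away from zero. By (11), the values of $\hat F_\delta(v)$ outside $\mathcal X_0$ stay in $[\delta^\nu\epsilon_\delta^D,\delta^{\nu/2}]$ for small $\delta$. Its value at the unit vectors is $T(t)+o(1)$.

Repeat this argument on a compact interval of positive numbers that contains $T([t_1,t_2])$ in its interior. We find that $\hat F_\delta(\hat F_\delta(v))$ obeys the same bounds outside $\mathcal X_0$. Its value at the unit vectors is $T(T(t))+o(1)$, uniformly on $\mathcal S$.

Now apply $\hat F_\delta$ twice and clip the value at the unit vectors to $[t_1,t_2]$. This defines a continuous map from $\mathcal S$ to itself, so it has a fixed point $v$. Clipping could be active at $v$ only if $t=t_1$ and the unclipped value were below $t_1$, or if $t=t_2$ and it were above $t_2$. For small $\delta$, the choice of $t_1$ and $t_2$ excludes both cases.

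Hence $\hat F_\delta(\hat F_\delta(v))=v$. Rescaling $v$ does not change $g[v]$, so (11) shows that $g=g[v]$ satisfies $\Phi_\nu(\Phi_\nu(g))=g$. If $g$ were $g_*$, both iterates of $v$ would be proportional to $\tilde p_\delta$. This would force $t=1$, contradicting $t\ge t_1>1$. ∎
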